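# NEAR-OPTIMAL PARTITION WEIGHTS FOR REVERSIBLE MARKOV CHAIN MONTE CARLO

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partition-weighted mean corrects a Markov chain sample by giving a common weight to the draws in each cell of a partition. We ask how much autocorrelation $k$ such weights can remove when the cell probabilities are known. For every reversible kernel $P$ with a spectral gap and a nonatomic target, we prove that there is one partition into at most $k$ cells under which, for all square-integrable integrands simultaneously, the asymptotic variance is at most $C\log(2k)/\lambda_{k+1}$ times that of an i.i.d. sample mean. Here $\lambda_j$ is the $j$-th smallest min–max eigenvalue of $I-P$, and $C$ is universal. No set of $k-1$ control variates improves this worst-case variance by more than a factor of order $\log(2k)$. A Gaussian autoregression shows that the logarithm cannot be removed. On finite state spaces the bound holds with $2k$ cells and can fail with $k$. An application to ratios of normalizing constants is given.

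*Key words and phrases:* Control variates, higher-order spectral gap, Markov chain Monte Carlo, Poincaré inequality, post-stratification.

## 1. Introduction

A posterior expectation $\mu=\int h\,d\pi$ is usually estimated by averaging $h$ over the output $\theta_1,\ldots,\theta_n$ of a Markov chain. Suppose that the kernel $P$ is reversible, and let $0=\lambda_1<\lambda_2\le\lambda_3\le\cdots$ be the min–max eigenvalues of $I-P$. For the least favorable $h$, dependence multiplies the asymptotic variance of this average by $2/\lambda_2-1$. A single slow direction can therefore make the whole sample inefficient.

Chen and Shao (2002) proposed dividing the support of $\pi$ into cells $A_1,\ldots,A_k$ and using

$$\hat E_a(h)=\frac1n\sum_{i=1}^n\sum_{l=1}^k a_l\,h(\theta_i)1\{\theta_i\in A_l\}.\tag{1.1}$$

For ratios of normalizing constants they obtained large gains, given cell probabilities from a much larger auxiliary sample. For dependent draws they found the optimal weights on a given partition. They left the choice of partition open, recommending that $h$ be made nearly constant on each cell. This advice serves one integrand at a time and takes no account of how the chain moves. It does not say whether a few weights can repair the sample itself, for all integrands at once.

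There is a natural limit to such a repair. The probabilities of $k$ cells amount to $k-1$ known expectations. Arbitrary functions with known expectations can be used as control variates; see, for example, Dellaportas and Kontoyiannis (2012). With $k-1$ of them, the worst-case variance factor is still at least $2/\lambda_{k+1}-1$. Reaching this value calls for the slow eigenfunctions, which need not resemble step functions. Cutting each of them into level sets can produce a number of cells exponential in $k$.

We show that $k$ cells nevertheless come within a logarithmic factor of the limit. If $\pi$ is nonatomic, there is a partition into at most $k$ cells such that

$$\sum_l\pi(A_l)\operatorname{Var}_\pi(f\mid A_l)\le\frac{C\log(2k)}{\lambda_{k+1}}\,\langle f,(I-P)f\rangle\qquad\text{for all }f\in L^2(\pi).\tag{1.2}$$

The constant does not depend on the dimension, the target or the sampler. No separation between $\lambda_k$ and $\lambda_{k+1}$ is required, and the order $\log k$ is the best possible.

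Much earlier work starts from a given decomposition. Madras and Randall (2002) and Jerrum *et al.* (2004) bounded the spectral gap through the behavior of the chain on prescribed pieces. Dinner *et al.* (2020) analyzed stratified MCMC on prescribed strata. Koehler *et al.* (2024) used the fact that a mixture of $k$ well-mixing components has a large $\lambda_{k+1}$. Sarich *et al.* (2010) bounded the error of a Markov state model by the within-cell variance of the slow eigenfunctions. Inequality (1.2) goes in the other direction, from the spectrum to the cells.

The closest result in that direction known to us is due to Oveis Gharan and Trevisan (2014); see also Sun *et al.* (2026). It partitions a finite graph into at most $k$ pieces with internal conductance at least $c\lambda_{k+1}/k^2$, which leads to a Poincaré constant of order $k^4/\lambda_{k+1}^2$. That result also controls the boundary of each piece and uses only transitions inside it, which (1.2) does not. For the purpose of (1.2), the square on $\lambda_{k+1}$ is easily removed by a change of time scale. The difficulty is the power of $k$. Some power is unavoidable for partitions of a graph into at most $k$ pieces, so we work with randomized cell assignments until the last step.

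Higher-order Cheeger inequalities address the complementary problem of finding many sets that the chain leaves slowly (Louis *et al.* (2012), Lee *et al.* (2014)). Their sharp form was obtained by Li (2026). They give no bound on the variation of a function within the sets. Our main lemma also implies Li's inequality, as explained in Remark 3.1.

Section 2 states the main theorem and its meaning for estimation, and Section 3 proves it. Section 4 treats ratios of normalizing constants. Two examples in Section 5 establish sharpness, and a short discussion closes the article.

## 2. Partition weights for a Markov chain sample

Let $\pi$ be a probability distribution on a Borel set $\Omega\subset R^d$, and let $P$ be a Markov kernel reversible with respect to $\pi$. Norms and inner products are those of $L^2(\pi)$. Put $L=I-P$, $\mathcal E(f)=\langle f,Lf\rangle$ and

$$\lambda_j=\inf_{\dim H=j}\ \sup_{0\ne f\in H}\frac{\mathcal E(f)}{\|f\|^2}.$$

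We assume throughout that $\lambda_2>0$. The spectrum need not be discrete. By the min–max principle, the spectral subspace of $L$ for $[0,\lambda_{k+1})$ has dimension at most $k$, and that for $[0,\lambda]$ has dimension at least $k+1$ when $\lambda>\lambda_{k+1}$.

Let $\theta_1,\theta_2,\ldots$ be the stationary chain. For centered $g\in L^2(\pi)$, the theorem of Kipnis and Varadhan (1986) gives

$$\frac1{\sqrt n}\sum_{i=1}^n g(\theta_i)\Rightarrow N(0,\sigma^2(g)),\qquad\sigma^2(g)=\langle g,(2L^{-1}-I)g\rangle.\tag{2.1}$$

Consider a partition $\mathcal A=\{A_1,\ldots,A_k\}$ with known probabilities $p_l=\pi(A_l)>0$. Let $\Pi$ denote conditional expectation given the cell, and define

$$\tau(\mathcal A)=\sup_{f\text{ nonconstant}}\frac{\|f-\Pi f\|^2}{\mathcal E(f)}.\tag{2.2}$$

Let $\hat p_l$ be the fraction of draws in $A_l$. We write $\hat E_{\mathcal A}(h)$ for (1.1) with the post-stratification weights $a_l=p_l/\hat p_l$, taking $a_l=0$ for an unvisited cell. These weights do not depend on $h$. Two elementary propositions explain the role of $\tau(\mathcal A)$.

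PROPOSITION 2.1. *Suppose that $\Pi\neq I$. For every $h\in L^2(\pi)$,*

$$\sqrt n\{\hat E_{\mathcal A}(h)-\mu\}\Rightarrow N(0,\sigma^2(h-\Pi h)).\tag{2.3}$$

*Moreover,*

$$\sup_{g\ne0,\ \Pi g=0}\frac{\sigma^2(g)}{\|g\|^2}=2\tau(\mathcal A)-1.\tag{2.4}$$

*If $\Pi h=0$, then any random weights $a_l$ that tend to one in probability give the same limit* (2.3).

PROOF. If $\Pi g=0$, each $g1_{A_l}$ is centered, so its sample mean is $O_P(n^{-1/2})$. For weights tending to one, it follows that

$$\hat E_a(g)=\frac1n\sum_{i=1}^n g(\theta_i)+o_P(n^{-1/2}).$$

This proves the last assertion. Once all cells have been visited, $\hat E_{\mathcal A}(\Pi h)=\mu$ exactly. Taking $g=h-\Pi h$ proves (2.3).

On the centered functions, let $T=(I-\Pi)L^{-1/2}$. Then

$$\tau(\mathcal A)=\|T\|^2=\|T^*\|^2=\sup_{g\ne0,\ \Pi g=0}\frac{\langle g,L^{-1}g\rangle}{\|g\|^2},$$

which gives (2.4). □

Cell weights that estimate every $h$ consistently must tend to one, as the choice $h=1_{A_l}$ shows. Hence $2\tau(\mathcal A)-1$ is the smallest worst-case variance factor that any such weights can achieve on $\mathcal A$.

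PROPOSITION 2.2. *Suppose that $\dim L^2(\pi)>k$. For any centered $\psi_1,\ldots,\psi_{k-1}\in L^2(\pi)$,*

$$\sup_{h\text{ nonconstant}}\ \inf_{\beta}\ \frac{\sigma^2(h-\mu-\sum_j\beta_j\psi_j)}{\operatorname{Var}_\pi(h)}\ge\frac2{\lambda_{k+1}}-1.\tag{2.5}$$

*Also, $\tau(\mathcal A)\ge1/\lambda_{k+1}$ for every partition with at most $k$ cells.*

PROOF. Fix $\lambda>\lambda_{k+1}$. The centered part of the spectral subspace for $[0,\lambda]$ has dimension at least $k$. It therefore contains an $h\ne0$ orthogonal to every $(2L^{-1}-I)\psi_j$. Since $2L^{-1}-I$ is nonnegative definite,

$$\sigma^2\Big(h-\sum_j\beta_j\psi_j\Big)\ge\sigma^2(h)\ge(2/\lambda-1)\|h\|^2.$$

Let $\lambda\downarrow\lambda_{k+1}$. For the second assertion, every space of dimension $k+1$ contains an $f\ne0$ with $\Pi f=0$. □

We can now state the main result.

THEOREM 2.1. *There is a universal constant $C$ such that the following holds for every reversible kernel with $\lambda_2>0$ and every $k\ge1$.*

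(i) *If $\pi$ is nonatomic, there is a measurable partition $\mathcal A$ with at most $k$ cells such that*

$$\tau(\mathcal A)\le\frac{C\log(2k)}{\lambda_{k+1}}.\tag{2.6}$$

(ii) *If the support of $\pi$ is finite and has more than $k$ points, then* (2.6) *holds for a partition with at most $2k$ cells.*

*In both cases, for all $h\in L^2(\pi)$, the asymptotic variance of $\hat E_{\mathcal A}(h)$ is at most*

$$\frac{2C\log(2k)}{\lambda_{k+1}}\,\|h-\Pi h\|^2\le\frac{2C\log(2k)}{\lambda_{k+1}}\operatorname{Var}_\pi(h).\tag{2.7}$$

Given (2.6), the bound (2.7) follows from Proposition 2.1. We prove (2.6) in the next section.

*Remark* 2.1. For nonatomic $\pi$ we have $\lambda_{k+1}\le1$. Indeed, let $\{e_j\}$ be an orthonormal basis of the spectral subspace for $[0,\lambda_{k+1})$. For every set $S$,

$$\pi(S)\ge\mathcal E(1_S)\ge\lambda_{k+1}\,\pi(S)\Big(1-\sum_j\int_Se_j^2\,d\pi\Big),$$

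and we may let $\pi(S)\downarrow0$. Thus $1/\lambda_{k+1}\le2/\lambda_{k+1}-1$. By (2.5) and (2.7), partition weights are within the factor $2C\log(2k)$ of the best $k-1$ control variates in the worst case, even if the coefficients of the latter are tuned to $h$.

*Remark* 2.2. The same partition is useful before the chain has mixed. Start the chain from a density $f\in L^2(\pi)$. The average law of its first $n$ states has density $f_n=n^{-1}\sum_{i=0}^{n-1}P^if$. Since $(1-x)(n^{-1}\sum_{i<n}x^i)^2\le2/n$ on $[-1,1]$,

$$\|f_n-\Pi f_n\|^2\le\frac{2\tau(\mathcal A)}n\,\|f-1\|^2.$$

Correcting the cell probabilities replaces $f_n$ by $f_n/\Pi f_n$. If the correcting weights are at most $\kappa$, the corrected law has $\chi^2$-divergence at most $2\kappa^2\tau(\mathcal A)\|f-1\|^2/n$ from $\pi$. Under (2.6), the relevant time scale is $\log(2k)/\lambda_{k+1}$ rather than $1/\lambda_2$.

## 3. Constructing the partition

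We first work on a *network*. This is a finite set $V$ with positive weights $\pi(x)$, not necessarily summing to one, and a symmetric $Q\ge0$ with $\sum_yQ(x,y)\le\pi(x)$. Restricting $\pi$ and $Q$ to a nonempty subset gives another network. For scalar or vector-valued $F$, and nonempty $S\subset V$, put

$$\mathcal D(F)=\frac12\sum_{x,y}Q(x,y)|F(x)-F(y)|^2,\qquad\partial S=Q(S,V\setminus S),\qquad\phi(S)=\frac{\partial S}{\pi(S)}.$$

Set $\partial\emptyset=0$, and note that $\mathcal D(f)\le2\|f\|^2$. Let $\nu(\alpha)\ge1$ be the largest number of disjoint nonempty sets with $\phi\le\alpha$.

For a family $u=(u_1,\ldots,u_m)$ of nonnegative functions, define

$$\mathcal V_u(F)=\sum_{l=1}^m\min_c\int u_l\,|F-c|^2\,d\pi.$$

This is a nonnegative quadratic form, increasing in each $u_l$. If $\sum_lu_l\le1$, then $\mathcal V_u(f)\le\|f\|^2$. We call $u$ a *soft partition* if $\sum_lu_l=1$. For the indicators of a partition $\mathcal A$ we write $\mathcal V_{\mathcal A}$, so that $\mathcal V_{\mathcal A}(f)=\|f-\Pi f\|^2$. For a single indicator $1_B$ we write $\mathcal V_B$.

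Two standard tools will be used. The first is the level-set argument behind Cheeger's inequality (Sinclair and Jerrum (1989)). If $g\ge0$ is not identically zero, integration over the sets $\{g>t\}$ gives a nonempty $S\subset\{g>0\}$ with

$$\phi(S)\le\frac{\sum_{x,y}Q(x,y)(g(x)-g(y))_+}{\sum_x\pi(x)g(x)}.\tag{3.1}$$

Taking $g=f^2$ and using the Cauchy–Schwarz inequality, we get

$$\|f\|^2\le2\delta^{-2}\mathcal D(f)\quad\text{if }\phi(S)\ge\delta\text{ for all nonempty }S\subset\{f\ne0\}.\tag{3.2}$$

Applied to the positive and negative parts of $f$ minus a median, this yields

$$\mathcal V_V\le2\delta^{-2}\mathcal D\quad\text{if }\partial S\ge\delta\min\{\pi(S),\pi(V\setminus S)\}\text{ for all }S.\tag{3.3}$$

The second tool is a *minimax principle*. Extend quadratic forms to vector-valued functions by summing over coordinates. Suppose that $M_1,\ldots,M_J$ are quadratic forms, and that for every vector-valued $F$ some $j$ satisfies $M_j(F)\le s\mathcal D(F)$. Then some convex combination of the $M_j$ is at most $s\mathcal D$. Indeed, $M_j(F)-s\mathcal D(F)$ is linear in the Gram matrix of the vectors $F(x)$. The minimax theorem applies to the probability simplex and the nonnegative definite matrices of trace one.

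Our first lemma gives a partition that is good on average. It uses the facility-location radii of Mettu and Plaxton (2003); see also Bădoiu *et al.* (2005). The scheme of random projection, random partition and thresholding comes from Lee *et al.* (2014). We implement it with correlated sampling (Broder (1997), Kleinberg and Tardos (2002)).

LEMMA 3.1. *Let $0<\alpha\le1$ and $p=\nu(\alpha)$. There is a random partition $\mathcal A$, always having at most $484p$ cells, such that*

$$E\,\mathcal V_{\mathcal A}\le C_0\alpha^{-2}\log(2p)\,\mathcal D,$$

*where $C_0$ is universal.*

PROOF. Put

$$N=121p,\qquad b=\lceil50\log N\rceil,\qquad s_0=72\alpha^{-2}(2+\sqrt{6b})^2.$$

Fix a vector-valued $F$ and a number $T_0>s_0\mathcal D(F)$. We shall find a partition with at most $4N$ cells and $\mathcal V_{\mathcal A}(F)\le4T_0$. There are only finitely many partitions, so we can then let $T_0\downarrow s_0\mathcal D(F)$ and apply the minimax principle.

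Write $\Delta(x,y)=|F(x)-F(y)|$ and $B(x,t)=\{y:\Delta(x,y)\le t\}$. With $z=T_0/N$, define

$$r_x=\min\{t>0:t^2\pi(B(x,t))\ge z\},\qquad T=\sum_x\pi(x)r_x^2.$$

The minimum exists by right continuity. Since $B(x,t)\subset B(y,t+\Delta(x,y))$, we have $|r_x-r_y|\le\Delta(x,y)$.

*Step* 1: *$T\le T_0$.* Suppose instead that $T>T_0$, and consider the probability weights $\omega(x)=\pi(x)r_x^2/T$. The ball $B(x,r_x/2)$ has $\pi$-weight less than $4z/r_x^2$, and $r_y\le3r_x/2$ on it. Hence

$$\omega(B(x,r_x/2))\le9z/T\le9/N.\tag{3.4}$$

Let $\Gamma$ be a matrix with $b$ rows and independent standard normal entries. Let $\varphi_x$ be the density of $N(\Gamma F(x),r_x^2I_b)$, and let $G_x\subset R^{b+1}$ be the region under its graph. Draw independent uniform points from $\bigcup_xG_x$. Write $x\sim y$ if the first point that falls in $G_x$ is also the first that falls in $G_y$. This is an equivalence relation.

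Let $\eta$ be the total variation distance between $\varphi_x$ and $\varphi_y$, and let $\zeta=\int\sqrt{\varphi_x\varphi_y}$. Then

$$\Pr(x\sim y\mid\Gamma)=\frac{|G_x\cap G_y|}{|G_x\cup G_y|}=\frac{1-\eta}{1+\eta},\qquad1-\zeta\le\eta\le\sqrt{2(1-\zeta)}.$$

With $\Delta=\Delta(x,y)$, two Gaussian integrations give

$$E\zeta=\Big(\frac{2r_xr_y}{r_x^2+r_y^2}\Big)^{b/2}E\exp\Big\{-\frac{|\Gamma(F(x)-F(y))|^2}{4(r_x^2+r_y^2)}\Big\}=\Big(\frac{2r_xr_y}{r_x^2+r_y^2+\Delta^2/2}\Big)^{b/2}.$$

The last fraction is at least $1-3\Delta^2/(2r_x^2)$, so $1-E\zeta\le3b\Delta^2/(4r_x^2)$. Consequently,

$$\Pr(x\not\sim y)\le2\sqrt{2(1-E\zeta)}\le\sqrt{6b}\,\Delta/r_x.\tag{3.5}$$

If $\Delta>r_x/2$, then $2r_xr_y\le12\Delta^2$ and the same fraction is at most $24/25$. In that case $\Pr(x\sim y)\le E\zeta\le e^{-b/50}\le1/N$. Together with (3.4), this shows that the equivalence classes $S$ satisfy

$$E\sum_S\omega(S)^2\le10/N.\tag{3.6}$$

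For each class put $g_S(x)=r_x^21_S(x)$ and

$$\beta(S)=\frac1T\sum_{x,y}Q(x,y)(g_S(x)-g_S(y))_+.$$

We have

$$\sum_S(g_S(x)-g_S(y))_+\le2r_x\Delta(x,y)+r_x^21\{x\not\sim y\}.$$

By (3.5) and the Cauchy–Schwarz inequality,

$$E\sum_S\beta(S)\le(2+\sqrt{6b})\sqrt{2\mathcal D(F)/T}\le\alpha/6.\tag{3.7}$$

By (3.6), (3.7) and Markov's inequality, some realization has both $\sum_S\omega(S)^2\le30/N$ and $\sum_S\beta(S)\le\alpha/2$. The classes with $\beta(S)\le\alpha\omega(S)$ then have total $\omega$-weight at least $1/2$. By the Cauchy–Schwarz inequality there are at least $N/120>p$ of them. By (3.1), each contains a set with $\phi\le\alpha$. This contradicts $p=\nu(\alpha)$.

*Step* 2: *the cells.* Examine the points in order of increasing $r_x$. Declare $x$ a center unless an earlier center lies within distance $2r_x$ of it. Every $y$ can then be assigned to a center that is within distance $2r_y$ and is not later than $y$. The resulting partition has $\mathcal V_{\mathcal A}(F)\le4T\le4T_0$.

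The balls $B(x,r_x)$ around the centers are disjoint. Every $y$ in such a ball has $r_y>r_x/2$, for otherwise the center assigned to $y$ would precede $x$ and lie within $2r_x$ of it. Each ball therefore contributes at least $z/4$ to $T$. Thus there are at most $4T/z\le4N$ centers. □

The next lemma extends a family that covers only part of $V$, without adding members.

LEMMA 3.2. *Let $u_1,\ldots,u_m\ge0$ sum to $1_W$. Suppose that, for nonnegative constants $a,a',a''$ and all $f$,*

$$\mathcal V_u(f)\le a\mathcal D(f),\qquad\|f\|^2\le a'\|f1_W\|^2+a''\mathcal D(f).$$

*Then there is a soft partition $v$ with at most $m$ members and $\mathcal V_v\le(aa'+a'')\mathcal D$.*

PROOF. Taking $f=1$ shows that $W\ne\emptyset$. Discard any zero members, and put $c_l(F)=\int u_lF\,d\pi/\int u_l\,d\pi$. For vector-valued $F$, let

$$g(x)=\min_l|F(x)-c_l(F)|.$$

Then $\mathcal D(g)\le\mathcal D(F)$ and $\|g1_W\|^2\le\mathcal V_u(F)\le a\mathcal D(F)$. Hence $\|g\|^2\le(aa'+a'')\mathcal D(F)$.

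Each labeling $\ell:V\to\{1,\ldots,m\}$ defines a quadratic form

$$M_\ell(F)=\sum_x\pi(x)|F(x)-c_{\ell(x)}(F)|^2,$$

and $\min_\ell M_\ell(F)=\|g\|^2$. By the minimax principle, some random labeling satisfies $EM_\ell\le(aa'+a'')\mathcal D$. With $v_l(x)=\Pr(\ell(x)=l)$, we have $\mathcal V_v\le EM_\ell$. □

We now pass from a random partition to a single soft partition. The sampling rule is modeled on that of Spielman and Srivastava (2011). We use the matrix Chernoff bound of Tropp (2012, Theorem 1.1) in the following form. If $Y$ is a sum of independent nonnegative definite $m\times m$ matrices, each of norm at most $\varepsilon$, and $\|EY\|\le1$, then

$$\Pr(\|Y\|\ge8)\le m(e/8)^{8/\varepsilon}.\tag{3.8}$$

LEMMA 3.3. *Suppose that a random partition with at most $M$ cells satisfies $E\mathcal V_{\mathcal A}\le s\mathcal D$, where $s>0$. Then there is a soft partition $v$ with at most $\lceil24M\log(64M)\rceil$ members and $\mathcal V_v\le48s\mathcal D$.*

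PROOF. Let $w_B$ be the probability that $B$ is a cell, and consider only sets with $w_B>0$. Then

$$\sum_Bw_B\le M,\qquad\sum_Bw_B1_B=1,\qquad\sum_Bw_B\mathcal V_B\le s\mathcal D.$$

Let $\{e_j\}$ be an orthonormal basis diagonalizing $\mathcal D$, with eigenvalues $\gamma_j$, and put $J=\{j:\gamma_j\le1/(2s)\}$. For $j\in J$ we have $E\|\Pi e_j\|^2\ge1/2$. Since $\Pi$ has trace at most $M$, it follows that $|J|\le2M$.

If $\gamma_j=0$, then $e_j$ is constant on every $B$. Let $Y_B$ be the matrix of $\mathcal V_B$ in the basis $e_j/\sqrt{s\gamma_j}$, for $j\in J$ with $\gamma_j>0$. If there are no such $j$, take $Y_B=0$. Then $\|\sum_Bw_BY_B\|\le1$. Put

$$t_B=1+\operatorname{tr}Y_B,\qquad Z=\sum_Bw_Bt_B\le3M.$$

Draw $N=\lceil24M\log(64M)\rceil$ independent sets $B_i$ with probabilities $w_Bt_B/Z$, and define

$$\xi_i=\frac Z{Nt_{B_i}},\qquad U=\sum_i\xi_i1_{B_i},\qquad Y=\sum_i\xi_iY_{B_i},\qquad W=\{U\ge1/2\}.$$

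Here $EU(x)=1$ and $\|EY\|\le1$. All summands are bounded by $\varepsilon=3M/N$. The scalar Chernoff bound gives

$$\Pr(x\notin W)\le e^{-1/(8\varepsilon)}\le\frac1{64M}.$$

Thus $E\sum_{j\in J}\|e_j1_{V\setminus W}\|^2\le1/32$. Also, $\Pr(\|Y\|\ge8)\le1/32$ by (3.8). We may therefore fix a realization with

$$\sum_{j\in J}\|e_j1_{V\setminus W}\|^2\le\frac18,\qquad\|Y\|\le8.\tag{3.9}$$

Set $u_i=\xi_i1_{B_i}/U$ on $W$ and $u_i=0$ elsewhere. Then $\sum_iu_i=1_W$ and $u_i\le2\xi_i1_{B_i}$. Write $f=f_0+f_1$, where $f_0$ is the projection of $f$ on the span of $\{e_j:j\in J\}$. Since $\|f_1\|^2\le2s\mathcal D(f_1)$, (3.9) gives

$$\mathcal V_u(f)\le2\mathcal V_u(f_0)+2\|f_1\|^2\le32s\mathcal D(f_0)+4s\mathcal D(f_1)\le32s\mathcal D(f)$$

and

$$\|f1_{V\setminus W}\|^2\le\tfrac14\|f_0\|^2+2\|f_1\|^2\le\tfrac14\|f\|^2+4s\mathcal D(f).$$

Lemma 3.2 applies with $a=32s$, $a'=4/3$ and $a''=16s/3$. □

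These lemmas give the right Poincaré constant but too many cells. To reach exactly $k$, we set aside the pieces that need only one cell each. Every set of small conductance in the remainder can be split many times, and this pays for the extra cells needed there. The splitting is in the spirit of Oveis Gharan and Trevisan (2014). The subsequent trimming is a familiar step in expander decomposition; see Saranurak and Wang (2019).

LEMMA 3.4. *If $\nu(1/4)\le k$, there is a soft partition $v$ with at most $k$ members and $\mathcal V_v\le C_2\log(2k)\mathcal D$, where $C_2$ is universal.*

PROOF. By Lemmas 3.1 and 3.3, there is a universal $C_1$ such that every network with $\nu(1/32)=p$ has a soft partition with

$$\text{at most }C_1p\log(2p)\text{ members}\quad\text{and}\quad\mathcal V\le C_1\log(2p)\mathcal D.\tag{3.10}$$

Let $j$ be the least positive integer with $2^j\ge C_1\log(2k)$, and put $\delta=1/(16j)$. Call a nonempty set $A$ a *core* if $\phi(A)\le1/4$ and

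$$Q(B,A\setminus B)\ge\delta\min\{\pi(B),\pi(A\setminus B)\}\qquad\text{for all }B\subset A.$$

Choose a maximal family of disjoint cores $A_1,\ldots,A_m$, possibly empty. Then $m\le k$. Let $R$ be the complement of their union.

*Step* 1: *splitting.* Let $S\subset R$ have $\phi(S)\le1/4$, and let $A$ minimize $\phi$ among the nonempty subsets of $S$. By maximality, $A$ is not a core. Hence it is a disjoint union of nonempty sets $B,B'$ with $Q(B,B')<\delta\min\{\pi(B),\pi(B')\}$. Since $\phi(B')\ge\phi(A)$,

$$\partial B=\partial A-\partial B'+2Q(B,B')\le\{\phi(A)+2\delta\}\pi(B).$$

The same holds for $B'$. Thus $S$ contains two disjoint sets with $\phi\le\phi(S)+2\delta$.

Repeating this $j$ times, we see that every $S\subset R$ with $\phi(S)\le1/8$ contains $2^j$ disjoint sets with $\phi\le1/4$. Consequently, $R$ contains at most $(k-m)2^{-j}$ disjoint sets with $\phi\le1/8$.

*Step* 2: *trimming.* Let $H$ minimize $\partial S-\pi(S)/16$ over all $S\subset R$, including the empty set. For $B\subset H$, comparison with $H\setminus B$ gives

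$$Q(B,V\setminus H)-Q(B,H\setminus B)\le\pi(B)/16.$$

Therefore

$$\partial B\le\pi(B)/16+2Q(B,H\setminus B).$$

A set of conductance at most $1/32$ in the network restricted to $H$ thus has $\phi\le1/8$ in the original network. If $H\ne\emptyset$, Step 1 shows that (3.10) applies on $H$ with $p\le(k-m)2^{-j}$. By the choice of $j$, it gives a soft partition of $H$ with at most $k-m$ members.

Together with the indicators of the cores, we obtain a family $u$ of at most $k$ functions summing to $1_W$, where $W=H\cup A_1\cup\cdots\cup A_m$. Apply (3.3) within each core. Since the restricted networks are disjoint and $j=O(1+\log\log(4k))$,

$$\mathcal V_u\le\max\{512j^2,\ C_1\log(2k)\}\,\mathcal D\le C'\log(2k)\mathcal D\tag{3.11}$$

for a universal $C'$.

*Step* 3: *the remaining points.* Let $G=R\setminus H=V\setminus W$. For $S\subset G$, the choice of $H$ gives

$$\partial S\ge\partial(H\cup S)-\partial H\ge\pi(S)/16.$$

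By (3.2), and because $f1_G=f-f1_W$,

$$\|f1_G\|^2\le512\,\mathcal D(f1_G)\le1024\,\mathcal D(f)+2048\,\|f1_W\|^2.$$

This inequality, (3.11) and Lemma 3.2 complete the proof. □

PROOF OF THEOREM 2.1. *Step* 1: *a soft partition for a finite chain.* Suppose that the chain has finitely many states, and more than $k$. Put $t=2/\lambda_{k+1}$ and

$$K=(I+tL)^{-1}=\sum_{i\ge0}\frac{t^i}{(1+t)^{i+1}}P^i.$$

This is a reversible Markov kernel. For the network $Q(x,y)=\pi(x)K(x,y)$, we have

$$\mathcal D(f)=\langle f,(I-K)f\rangle\le t\mathcal E(f),$$

and the $(k+1)$-th eigenvalue of $I-K$ is $2/3$.

If there were $k+1$ disjoint sets $S_i$ with $\phi(S_i)\le1/4$, every $f=\sum_ic_i1_{S_i}$ would satisfy

$$\mathcal D(f)\le2\sum_ic_i^2\,\partial S_i\le\tfrac12\|f\|^2,$$

contrary to the min–max principle. Hence $\nu(1/4)\le k$. Lemma 3.4 gives a soft partition $u$ with at most $k$ members and

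$$\mathcal V_u\le s\mathcal E,\qquad s=\frac{2C_2\log(2k)}{\lambda_{k+1}}.\tag{3.12}$$

We may take $C_2\ge1$, so that $s\ge1/\lambda_{k+1}$.

*Step* 2: *a soft partition for nonatomic $\pi$.* Take increasingly fine finite partitions $\mathcal G_n$ that generate the Borel sets, ignoring null cells. The flows $\int_AP(x,B)\pi(dx)$ between cells define a finite reversible chain. Its Dirichlet form is $\mathcal E$ restricted to the $\mathcal G_n$-measurable functions. For large $n$ it has more than $k$ states, and its $(k+1)$-th eigenvalue is at least $\lambda_{k+1}$. Thus some soft partition $u^{(n)}$ satisfies (3.12) on these functions. Add zero members if necessary, so that it has exactly $k$.

Along a subsequence, $u^{(n)}$ converges weakly in $L^2(\pi)$ to a soft partition $u$. For bounded $f$, the minima defining $\mathcal V_u(f)$ can be restricted to $|c|\le\|f\|_\infty$. They are therefore continuous in the moments $\int u_lf^i\,d\pi$, $i=0,1,2$. It follows that $u$ satisfies (3.12) for every $f$ that is measurable with respect to some $\mathcal G_n$. By density, it does so on all of $L^2(\pi)$.

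*Step* 3: *proof of* (i). We use the theorem of Dvoretzky *et al.* (1951). Given a nonatomic $\pi$, a soft partition $u$ and finitely many integrable functions $\psi$, it provides a measurable partition with $\int_{A_l}\psi\,d\pi=\int u_l\psi\,d\pi$ for all $l$ and $\psi$.

Let $H_0$ be the spectral subspace of $L$ for $[0,\lambda_{k+1})$. It is finite-dimensional and contains the constants. Apply the theorem to all products of two elements of a basis of $H_0$, and merge any null cells into the others. Then $\mathcal V_{\mathcal A}=\mathcal V_u$ on $H_0$. For $f=f_0+f_1$ with $f_0\in H_0$ and $f_1\perp H_0$,

$$\mathcal V_{\mathcal A}(f)\le2\mathcal V_{\mathcal A}(f_0)+2\|f_1\|^2\le2s\mathcal E(f_0)+\frac{2\mathcal E(f_1)}{\lambda_{k+1}}\le2s\mathcal E(f).\tag{3.13}$$

*Step* 4: *proof of* (ii). For $k=1$ a single cell suffices, so let $k\ge2$. We use Theorem 1.4 of Marcus *et al.* (2015). If finitely many independent, finitely supported random vectors $X_x$ satisfy $\|\sum_xEX_xX_x'\|\le1$ and $E|X_x|^2\le1$, then $\|\sum_xX_xX_x'\|\le4$ with positive probability. The theorem is stated for $\sum_xEX_xX_x'=I$; the present form follows by adding deterministic vectors.

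Let $e_1=1,e_2,\ldots$ be orthonormal eigenfunctions of $L$. Put $F=(e_j/\sqrt{s\lambda_j})_{j=2}^k$, and let $c_l$ be the $u_l$-weighted mean of $F$. Choose independent labels with $\Pr(\ell(x)=l)=u_l(x)$, and set

$$X_x=\sqrt{\pi(x)}\,\{F(x)-c_{\ell(x)}\}.$$

By (3.12), $\|\sum_xEX_xX_x'\|\le1$. Taking the trace shows that fewer than $k$ states have $E|X_x|^2>1$. Give each of these its own cell. Label the other states so that their sum of $X_xX_x'$ has norm at most $4$.

The resulting partition has at most $2k$ cells and satisfies $\mathcal V_{\mathcal A}\le4s\mathcal E$ on the span of $e_1,\ldots,e_k$. Splitting $f$ as in (3.13) gives $\tau(\mathcal A)\le8s$. □

*Remark* 3.1. Lemma 3.4 also recovers the inequality of Li (2026). For a finite chain, define $K$ with any positive $t<1/\{C_2\lambda_{k+1}\log(2k)\}$. The conclusion of the lemma is then impossible, since some nonzero combination of the first $k+1$ eigenfunctions is orthogonal to all members of the soft partition. Hence there are $k+1$ disjoint sets $S$ with $\langle1_S,(I-K)1_S\rangle\le\pi(S)/4$. The functions $f_S=(K1_S-1/2)_+$ have disjoint supports, with $\|f_S\|^2\ge\pi(S)/16$ and $\mathcal E(f_S)\le\pi(S)/(4t)$. By (3.2), the original chain has $k+1$ disjoint sets of conductance $O(\sqrt{\lambda_{k+1}\log(2k)})$.

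## 4. Computing ratios of normalizing constants

Let $\pi_j=q_j/c_j$, $j=1,2$, be positive densities on $\Omega$, and let $r=c_1/c_2$. Suppose that the chain has target $\pi=\pi_2$ and that $h=q_1/q_2\in L^2(\pi)$. In this section the probabilities $p_l=\pi_2(A_l)$ need not be known. We assume instead that estimates

$$\hat p_{1,l}=\pi_1(A_l)+o_P(n^{-1/2})\tag{4.1}$$

summing to one are available. This holds for cell frequencies from an i.i.d. sample of size $m$ from $\pi_1$ with $n=o(m)$, which is the regime of Theorem 3.1 of Chen and Shao (2002).

Let $\hat h_l$ be the average of $h$ over the draws in $A_l$. Once every cell has been visited, define

$$\hat r=\Big(\sum_l\frac{\hat p_{1,l}}{\hat h_l}\Big)^{-1}.$$

This is (1.1) with $a_l=\hat r\hat p_{1,l}/(\hat p_l\hat h_l)$.

THEOREM 4.1. *Under the above assumptions, let $\mathcal A$ be any fixed finite refinement of the partition in Theorem* 2.1(i). *Then $\sqrt n(\hat r/r-1)\Rightarrow N(0,v)$, where*

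$$v\le\frac{2C\log(2k)}{\lambda_{k+1}}\,\Big\|\frac h{\Pi h}-1\Big\|^2.\tag{4.2}$$

*In particular, if $h$ varies by a factor of at most $1+\varepsilon$ on each cell, then $v\le2C\varepsilon^2\log(2k)/\lambda_{k+1}$.*

PROOF. The conditional mean of $h$ on $A_l$ is $h_l=r\pi_1(A_l)/p_l$, and $\hat h_l-h_l=O_P(n^{-1/2})$ by (2.1). Put $g=h/\Pi h-1$, so that $\Pi g=0$. By (4.1),

$$\frac r{\hat r}=\sum_l\frac{p_lh_l}{\hat h_l}+o_P(n^{-1/2})=1-\frac1n\sum_{i=1}^ng(\theta_i)+o_P(n^{-1/2}).$$

Thus $v=\sigma^2(g)$. Refining a partition cannot increase $\tau$, so (2.4) and (2.6) give (4.2). Under the last assumption, $|g|\le\varepsilon$. □

The two ways of forming cells can therefore be combined. Level sets of $h$, as recommended by Chen and Shao, control the second factor in (4.2). Intersecting them with the $k$ cells of Theorem 2.1 controls the first. The same $k$ cells serve for every competing model $\pi_1$ that meets the assumptions.

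## 5. Examples

*Example* 1: *The logarithm is necessary*

Chen and Shao (2002, Remark 2.2) used an AR(1) process to show that deterministic weights may give no asymptotic gain. Its multivariate version is extremal for the present problem. Given $k\ge2$, put

$$J=\lfloor(\log k)/6\rfloor,\qquad d=24(J+1),$$

and choose $\rho$ with $J/(J+1)<\rho<1$. Consider

$$\theta_{i+1}=\rho\,\theta_i+\sqrt{1-\rho^2}\,Z_{i+1},$$

where the $Z_i$ are independent $N(0,I_d)$ vectors. This chain is reversible with respect to $\pi=N(0,I_d)$.

The Hermite polynomials of total degree $i$ are eigenfunctions of $L$ with eigenvalue $1-\rho^i$. The number of them with degree at most $J$ is

$$\binom{d+J}J\le(49e)^J\le e^{5J}\le k.$$

Since $(J+1)(1-\rho)\le1$, it follows that

$$\lambda_{k+1}\ge1-\rho^{J+1}\ge\tfrac12(J+1)(1-\rho).\tag{5.1}$$

Now take any partition with at most $k$ cells, and let $m_l=E_\pi(\theta\mid A_l)$. Jensen's inequality gives

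$$p_le^{|m_l|^2}\le E_\pi e^{m_l'\theta}=e^{|m_l|^2/2}.$$

Hence

$$\sum_lp_l|m_l|^2\le2\sum_lp_l\log(1/p_l)\le2\log k\le d/2.$$

Some coordinate function $f$ therefore has $\|f-\Pi f\|^2\ge1/2$, while $\mathcal E(f)=1-\rho$. With (5.1), this proves

$$\tau(\mathcal A)\ge\frac1{2(1-\rho)}\ge\frac{\log k}{24\,\lambda_{k+1}}$$

for every such partition. Thus (2.6) is sharp up to its constant for every $k\ge2$. By Proposition 2.1, no other cell weights that are consistent for all integrands can avoid this loss.

*Example* 2: *A discrete target*

Let $\pi$ be uniform on $\{0,1,\ldots,k\}$, with

$$P(0,l)=P(l,0)=1/k,\qquad P(l,l)=1-1/k,\qquad l=1,\ldots,k.$$

Then $\lambda_{k+1}=1+1/k$. In any partition with at most $k$ cells, some state $l\ge1$ shares its cell with another state. For $f=1_{\{l\}}$ we have $\|f-\Pi f\|^2\ge\pi(l)/2$ and $\mathcal E(f)=\pi(l)/k$. Hence $\tau(\mathcal A)\ge k/2$, and (2.6) fails with $k$ cells when $k$ is large.

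The obstruction is that the state $0$ cannot be shared among cells. It disappears if an independent uniform variable is attached to each draw and cells may depend on that variable. The enlarged chain is reversible and has a nonatomic target. Its $(k+1)$-th min–max eigenvalue is $\min(\lambda_{k+1},1)$, and Theorem 2.1(i) applies to it.

## 6. Discussion

For a reversible chain with a spectral gap and a nonatomic target, the best $k$-cell partition satisfies

$$\frac1{\lambda_{k+1}}\le\inf_{|\mathcal A|\le k}\tau(\mathcal A)\le\frac{C\log(2k)}{\lambda_{k+1}},$$

and the upper bound has the correct worst-case order. With known cell probabilities, $k$ weights can therefore remove the effect of the $k-1$ slowest directions of the chain, up to a logarithmic factor, whether or not those directions correspond to separated modes. This also indicates how to choose $k$. A small partition can be effective for all integrands when $\lambda_{k+1}/\log(2k)$ is much larger than $\lambda_2$. It cannot improve the order of the worst-case variance when $\lambda_{k+1}$ is comparable to $\lambda_2$.

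The theorem is an existence result. Its partition depends on the kernel, its constant has not been optimized, and we have not accounted for the cost of finding the cells or their probabilities. Learning suitable cells from simulation output is the main practical problem that remains. We also do not know whether a logarithmic bound holds if the chain confined to each cell is required to mix rapidly on its own.
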